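\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}^*}

\title{Multi-Objective Multi-Agent Bandits:\\ Short Regret Proofs by Comparing Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two gossip algorithms of Wang and Xu for multi-objective bandits with $N$ heterogeneous agents, $K$ arms, and links that appear with probability $p$. For \textsc{Simulated NSW UCB Gossip}, they state a Nash Social Welfare regret bound of order $T^{3/4}$. We give a short proof of the stronger bound $\mathcal{O}(N^2\sqrt{KT\log(NKT)/p})$, for the same algorithm and with the same confidence. The proof averages the agents' optimality conditions and uses the resulting inequality twice. Like the original argument, it requires a complete base graph, and we show that regret can be linear on every other base graph. For \textsc{Pareto UCB1 Gossip}, the stated bound is false when links are rare. A comparison between two agents proves a corrected bound with the same leading term and a remainder independent of $T$, which recovers the intended inequality for all large $T$.
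\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner chooses among arms with unknown rewards and sees the outcome of its own choice only. Upper confidence bound (UCB) algorithms add an exploration bonus to each estimate. Their analysis rests on two facts: the bonus covers the estimation error, and the bonuses of the arms actually played have a small sum.

Multi-agent bandits with heterogeneous rewards break the link between these facts. The value of an arm is now its mean reward averaged over all agents, which each agent estimates by gossip. The error of that estimate depends on how often \emph{every} agent has pulled the arm, whereas an agent's bonus depends on its own pulls. The bonus therefore need not cover the error. The usual remedy is to design the algorithm so that all pull counts stay close \cite{zhu,xk,liu}.

Wang and Xu \cite{wx} study this setting with vector-valued rewards and propose two algorithms with no such synchronization. One targets efficiency, measured by Pareto regret. The other targets fairness, measured by Nash Social Welfare (NSW). Their NSW analysis uses eight lemmas and arrives at a rate of $T^{3/4}$, which they interpret as a cost of fairness.

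This raises two questions: (1) Can these algorithms be analyzed without tracking how far the agents' pull counts drift apart? (2) Does fairness force a slower rate? The contributions below show that the answers are yes and no.

\subsection{Contributions}

For fair learning, our main result, Theorem~\ref{thm:nsw}, proves and strengthens \cite[Theorem~2]{wx}. All agents maximize nearly the same function, each with its own bonus. Averaging their optimality conditions bounds the total regret of a round by twice the total bonus collected, plus a consensus error. Three short estimates finish the proof. The bound improves the leading term of \cite{wx} by a factor $\sqrt K\,T^{1/4}$ and has no further terms.

For efficient learning, Theorem~\ref{thm:pareto} establishes the leading term of \cite[Theorem~1]{wx}, including its constant, on every connected base graph.

Neither statement of \cite{wx} holds in the generality in which it is printed. The NSW statement needs a complete base graph, which its proof uses implicitly. The Pareto statement needs a remainder that depends on the network. Appendix~\ref{app:counter} gives counterexamples showing that both changes are necessary. Our proofs use no result of \cite{wx}, and their only outside tools are textbook probability inequalities. Appendix~\ref{app:related} discusses earlier work and the ideas we borrow.

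\section{Problem Formulation}\label{sec:model}

There are $N\ge2$ agents, $K\ge2$ arms and $T\ge2$ rounds. In round $t$, agent $i$ pulls an arm $a_i^t$ and observes $X_{i,a_i^t}(t)\in[0,1]^D$. The vectors $X_{i,k}(t)$ are independent, and identically distributed over $t$ with mean $\mu_{i,k}$. The centered mean of arm $k$ is $\mu_k=\frac1N\sum_i\mu_{i,k}$.

The communication graph $\G_t$ keeps each edge of a connected base graph $\G$ with probability $p\in(0,1]$, independently of the other edges, the other rounds and the rewards. With $\Lap$ the graph Laplacian and $\lambda_2$ the second smallest eigenvalue, put
\[
W_t=I-\tfrac1N\Lap(\G_t),\qquad J=\tfrac1N\one\one^\top,\qquad \gamma=\tfrac pN\lambda_2(\Lap(\G)).
\]
Then $0<\gamma\le p$, and $\gamma=p$ when $\G$ is complete. We write $\norm{\cdot}$ for the Euclidean norm, $\E_t$ for expectation given the history before round $t$, and $n_{i,k}(t)$ for the number of pulls of arm $k$ by agent $i$ before round $t$.

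In both algorithms, each agent keeps a table of local averages of numbers in $[0,1]$, with empty averages set to $0$. For an entry $c$ of the table, let $\hat\mu_c(t)\in[0,1]^N$ list the agents' values after round $t$. The global estimates follow the gossip update
\begin{equation}\label{eq:gossip}
z_c(1)=0,\qquad z_c(t+1)=W_tz_c(t)+u_c(t),\qquad u_c(t)=\hat\mu_c(t)-\hat\mu_c(t-1).
\end{equation}
We need three facts about the network average $\bar z_c(t)=\frac1N\sum_i z_{i,c}(t)$ and the consensus error $e_c(t)=(I-J)z_c(t)$. First, $JW_t=W_tJ=J$ gives
\begin{equation}\label{eq:rec}
\bar z_c(t)=\frac1N\sum_i\hat\mu_{i,c}(t-1),\qquad e_c(t+1)=W_te_c(t)+(I-J)u_c(t).
\end{equation}
Second, Laplacian eigenvalues lie in $[0,N]$, so $W_t^2\preceq W_t\preceq I$. Since $\E W_t=I-\frac pN\Lap(\G)$ and $e_c(t)\perp\one$,
\begin{equation}\label{eq:contract}
\norm{W_te_c(t)}\le\norm{e_c(t)},\qquad
\bigl(\E_t\norm{W_te_c(t)}^2\bigr)^{1/2}\le\sqrt{1-\gamma}\,\norm{e_c(t)}\le(1-\tfrac\gamma2)\norm{e_c(t)}.
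\end{equation}
Third, the $n$th sample moves an average by at most $1/n$, so
\begin{equation}\label{eq:inc}
\sum_{t\le T}\norm{u_c(t)}\le N(1+\log T),\qquad \sum_{t\le T}\norm{u_c(t)}^2\le 2N.
\end{equation}

\subsection{Multi-Objective Pareto Setting}

A vector $x$ dominates $y$ if $x\ge y$ coordinatewise and $x\neq y$. Let $\A$ be the set of arms with undominated centered means. The distance from arm $k$ to the Pareto front, and the expected Pareto regret, are
\[
\Delta_k=\max_{o\in\A}\min_{d\in[D]}(\mu_o^d-\mu_k^d)\in[0,1],\qquad
\mathrm{Reg}_T=\E\sum_{t=1}^T\sum_{i=1}^N\Delta_{a_i^t}.
\]

\subsection{Nash Social Welfare Setting}

Agent $j$ has a preference vector $w_j$, which is a probability vector on the $D$ objectives. Put $\bar\mu_{j,k}=w_j^\top\mu_k$. For a distribution $q$ on the arms and a matrix $M\in\R^{N\times K}$, let $\NSW(q,M)=\prod_{j}(Mq)_j$. If agent $i$ draws its arm in round $t$ from $q_i^t$, and $q^*$ maximizes $\NSW(\cdot,\bar\mu)$, the NSW regret is
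\[
R_T=\sum_{t=1}^T\sum_{i=1}^N\bigl(\NSW(q^*,\bar\mu)-\NSW(q_i^t,\bar\mu)\bigr).
\]
Each round contributes at most $N$.

\section{Pareto UCB1 Gossip}

We treat the algorithms in the order of \cite{wx}. The NSW analysis in Section~\ref{sec:nsw} does not depend on this section.

\subsection{Methodology}

Agent $i$ keeps the average $\hat\mu_{i,k}\in[0,1]^D$ of its rewards from arm $k$ and updates $z_{i,k}\in\R^D$ by \eqref{eq:gossip}. In rounds $t\le K$ it pulls arm $t$. Afterwards it forms
\[
U_{i,k}(t)=z_{i,k}(t)+b_{i,k}(t)\one,\qquad b_{i,k}(t)=\sqrt{8\ell_t/n_{i,k}(t)},\qquad \ell_t=\log\bigl(t\sqrt[4]{D|\A|}\bigr),
\]
and pulls a uniformly random member of the set $S_i^t$ of arms whose vector $U_{i,k}(t)$ is undominated. The radius in \cite{wx} also has an additive constant common to all arms. We omit it because it does not affect $S_i^t$.

\subsection{Analysis}

\subsubsection{Key Decomposition and Error Bounds}

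A well-sampled suboptimal arm can stay in $S_i^t$ because some agent $l$ has a poor local estimate. Comparing the choices of $i$ and $l$ shows that $l$ then has a rarely pulled arm in its own set, and this cannot happen often.

To state this, draw in advance the infinite sequence of rewards that each agent would get from successive pulls of each arm. Fix an agent $i$, an arm $k$ with $\Delta=\Delta_k>0$, and an arm $o$ with $\mu_o\ge\mu_k+\Delta\one$. Let $\sigma$ be the largest $n$ for which some agent's first $n$ rewards from $k$ or from $o$ have an average that differs from its expectation by at least $\Delta/5$ in some coordinate. Put $\sigma=0$ if there is no such $n$. Finally, let $\eta_t=(\sum_c\norm{e_c(t)}^2)^{1/2}$, where $c$ runs over all $KD$ entries.

\begin{lemma}\label{lem:four}
If $K<t\le T$ and $k\in S_i^t$, then at least one of the following holds:
\begin{enumerate}
\item[(i)] $n_{i,k}(t)<32\ell_T/\Delta^2$;
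\item[(ii)] $\eta_t>\Delta/100$;
\item[(iii)] $\norm{\hat\mu_{l,a}(t-1)-\mu_{l,a}}_\infty>\frac25b_{l,a}(t)$ for some agent $l$ and some $a\in\{k,o\}$;
\item[(iv)] $n_{l,h}(t)\le100\sigma$ for some agent $l$ and some $h\in S_l^t$.
\end{enumerate}
\end{lemma}

\subsubsection{Regret Bound}

Case (i) gives the leading term. The expected number of rounds in each other case is bounded independently of $T$. Appendix~\ref{app:pareto} proves the lemma and carries out this count.

\begin{theorem}[Pareto regret]\label{thm:pareto}
On every connected base graph, \textsc{Pareto UCB1 Gossip} satisfies
\[
\mathrm{Reg}_T\le N\sum_{k:\Delta_k>0}\frac{32\log\bigl(T\sqrt[4]{D|\A|}\bigr)+H}{\Delta_k},
\qquad H=10^5NKD\,(NK+\gamma^{-2}).
\]
Moreover, $\mathrm{Reg}_T\le N\sqrt{KT(32\ell_T+H)}$.
\end{theorem}

\subsubsection{Discussion and Comparison}

Theorem~1 of \cite{wx} has the same leading term and the remainder
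\[
N\bigl(1+\pi^4/45+2|\A|N^2(\log T+1)\bigr)\sum_{k\notin\A}\Delta_k.
\]
(The sum is printed over $k\in\A$, where it vanishes.) This remainder grows with $T$ and ours does not, so Theorem~\ref{thm:pareto} implies that inequality on each instance once $T$ is large. It cannot hold for all $T$, because it does not involve $p$; see Appendix~\ref{app:counter}. Our gap-independent bound is $\mathcal{O}(\sqrt{T\log T})$. We do not obtain the logarithm-free rate announced in \cite{wx}.

\section{Simulated NSW UCB Gossip}\label{sec:nsw}

\subsection{Methodology}

When agent $i$ observes a reward $X$ from arm $k$, it includes the score $w_j^\top X$ in its local average $\hat\mu_{i,j,k}$, for $j=i$ and for each neighbor $j$ in $\G_t$. It updates its matrix $z_i(t)\in\R^{N\times K}$ by \eqref{eq:gossip}. In rounds $t\le K$ it pulls arm $t$. Afterwards it draws its arm from
\begin{equation}\label{eq:rule}
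q_i^t\in\operatorname*{arg\,max}_q\ \NSW(q,z_i(t))+\ip{q}{b_i(t)},\qquad
b_{i,k}(t)=\frac{CN}{\sqrt p}\sqrt{\frac{\log(NKt)}{n_{i,k}(t)}}.
\end{equation}
This is Algorithm~2 of \cite{wx}, read as in its analysis. The bonus uses the agent's own counter, and the exploration factor is $CN/\sqrt p$ for a sufficiently large absolute constant $C$. Any $C\ge10$ will do. The increment in \eqref{eq:gossip} is misprinted there as $\hat\mu(t)-\hat\mu(t)$.

\subsection{Analysis}

\subsubsection{Key Decomposition and Error Bounds}

Fix a round, and consider the true, network-average and individual objectives
\begin{equation}\label{eq:fg}
f=\NSW(\cdot,\bar\mu),\qquad g=\NSW(\cdot,\bar z(t)),\qquad g_i=\NSW(\cdot,z_i(t)).
\end{equation}
Gossip makes each $g_i$ close to $g$. By \eqref{eq:rec}, the error of $\bar z$ is the average of the local errors, so the error of $g$ is covered by the \emph{average} of the agents' bonuses. The next lemma shows that this is enough.

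\begin{lemma}[Optimism on average]\label{lem:avg}
Let $f,g,g_1,\dots,g_N$ be real functions on the probability simplex in $\R^K$. Let $b_1,\dots,b_N\in\R^K$ have average $\bar b$, and let $q_i$ maximize $g_i(q)+\ip q{b_i}$. Suppose that $|g(q)-f(q)|\le\ip q{\bar b}$ and $|g_i(q)-g(q)|\le\varepsilon$ for all $q$ and $i$. Then, for every $q^*$,
\[
\sum_{i=1}^N\bigl(f(q^*)-f(q_i)\bigr)\le2\sum_{i=1}^N\ip{q_i}{b_i}+4N\varepsilon.
\]
\end{lemma}

\begin{proof}
Put $V=\frac1N\sum_ig(q_i)$ and $\beta=\frac1N\sum_i\ip{q_i}{b_i}+2\varepsilon$. The choice of $q_i$ gives $g(q)+\ip q{b_i}\le g(q_i)+\ip{q_i}{b_i}+2\varepsilon$. Averaging over $i$,
\begin{equation}\label{eq:key}
g(q)+\ip q{\bar b}\le V+\beta\qquad\text{for every }q.
\end{equation}
Taking $q=q^*$ gives $f(q^*)\le V+\beta$. Taking $q=q_i$ and averaging over $i$ cancels $V$ and gives $\frac1N\sum_i\ip{q_i}{\bar b}\le\beta$. Hence $\frac1N\sum_if(q_i)\ge V-\beta$, and the average regret is at most $2\beta$.
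\end{proof}

\subsubsection{Regret Bound}

In Lemma~\ref{lem:avg}, each agent pays only for its own bonus under its own distribution. These payments add up as they do for a single agent, through $\sum_{n\le m}n^{-1/2}\le2\sqrt m$. The consensus errors also have a small sum: gossip removes a fixed fraction of the error in expectation, and it cannot remove more than the updates have put in. Appendix~\ref{app:nsw} gives the complete argument.

\begin{theorem}[NSW regret]\label{thm:nsw}
Let the base graph be complete, $p\in(0,1]$ and $C\ge10$. With probability at least $1-5(NKT)^{-4}$, \textsc{Simulated NSW UCB Gossip} satisfies
\[
R_T\le45\,C\,N^2\sqrt{\frac{KT\log(NKT)}{p}}.
\]
\end{theorem}

\subsubsection{Discussion and Comparison}

Theorem~2 of \cite{wx} states that, with probability $1-\mathcal{O}((N^2KT)^{-2})$,
\[
R_T=\mathcal{O}\Bigl(\frac{N^2K}{\sqrt p}\sqrt{\log(NKT)}\;T^{3/4}+N^2K\log^{3/2}T+\frac{N^3}{1-\rho}\log T\Bigr),
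\]
where $\rho<1$ is a mixing parameter. Our bound is dominated by the first term alone, and $(NKT)^{-4}\le(N^2KT)^{-2}$. Thus Theorem~\ref{thm:nsw} implies this bound uniformly in $N$, $K$, $T$ and $p$. It also shows that fairness does not force the rate $T^{3/4}$.

The argument in \cite{wx} replaces all pull counts of an arm by the smallest one. It must then sum one agent's probabilities against another agent's counts. It does so with a waiting-time lemma, a claim that the counts cross a threshold together, and a split at that threshold, which produces $T^{3/4}$. The second use of \eqref{eq:key} replaces all three steps. Our consensus estimate also works one round at a time, so products of gossip matrices never appear.

Completeness of $\G$ enters \cite{wx} in its Lemma~4, where every pair of agents is taken to meet with probability $p$. Without it, some agent never scores its rewards with some preference vector, and the estimates are biased. This is the only obstruction. If the preferences are shared in advance and every reward is scored with every $w_j$, our proof applies to any connected base graph, with $\gamma$ in place of $p$ in the regret bound.

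\begin{thebibliography}{99}
\bibitem{freedman}
D.~Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock {\em Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix
\section{Technical appendices}

\subsection{Related Work}\label{app:related}

\textbf{Multi-agent MAB.} Zhu, Zhu, Liu and Liu \cite{zhu} use an update of the form \eqref{eq:gossip} for heterogeneous bandits, and make an agent pull any arm on which it has fallen behind. Xu and Klabjan \cite{xk} use a similar rule on random graphs. Liu, Qiu, Yang and Xu \cite{liu}, from whom the matrix $W_t$ comes, balance the counts through arm elimination. We keep the split into sampling and consensus errors used in \cite{liu,wx}. The contraction \eqref{eq:contract} is the second-moment argument of Boyd et al.\ \cite{boyd}. Our Pareto counterexample adapts the observation of \cite{xklower} that isolated agents incur linear regret.

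\textbf{Multi-objective and fair MAB.} Drugan and Now\'e \cite{drugan} extend UCB1 \cite{auer} to Pareto regret. Hossain, Micha and Shah \cite{hossain} introduce NSW regret and the centralized form of \eqref{eq:rule}, and they and Jones, Nguyen and Nguyen \cite{jones} obtain square-root regret. We take the Lipschitz bound for NSW from \cite{hossain}. The model and both algorithms studied here are due to Wang and Xu \cite{wx}, the closest earlier work. We know of no other analysis of these algorithms.

\textbf{Proof techniques.} For $N=1$, Lemma~\ref{lem:avg} is the usual optimism argument. Testing maximizers against one another and adding the inequalities is the classical proof that subdifferentials are monotone \cite[Section~24]{rock}. What we add is its use in place of count synchronization. Inequality \eqref{eq:mart} is a form of one due to Freedman \cite{freedman}. Drawing rewards in advance, summing inverse square roots, and waiting for sample means to settle are standard in bandit analysis \cite{ls}.

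\subsection{Regret Bound for Pareto UCB1 Gossip}\label{app:pareto}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Suppose that (i)--(iii) fail, and drop the time index. Let $\varepsilon$ be the maximum of $\norm{\hat\mu_{l,a}-\mu_{l,a}}_\infty$ over agents $l$ and arms $a\in\{k,o\}$, and fix a pair $(l,a)$ attaining it. By \eqref{eq:rec},
\begin{equation}\label{eq:p1}
\bar z_o\ge\bar z_k+(\Delta-2\varepsilon)\one.
\end{equation}
Since $k\in S_i$, every arm $h$ has a coordinate $d$ with $U_{i,h}^d\le U_{i,k}^d$. We have $b_{i,k}\le\Delta/2$, and every entry of $z_i-\bar z$ is at most $\eta$ in absolute value. So in this coordinate
\begin{equation}\label{eq:p2}
\bar z_h^d\le\bar z_k^d+\Delta/2+2\eta.
\end{equation}
Taking $h=o$ gives $\Delta/2\le2\varepsilon+2\eta$. As $\eta\le\Delta/100$, it follows that $\varepsilon\ge0.24\Delta$. Hence $n_{l,a}\le\sigma$ and $\eta\le\varepsilon/24$. Also,
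\begin{equation}\label{eq:p3}
\bar z_a\ge\bar z_k+(\Delta/2-2\varepsilon-2\eta)\one.
\end{equation}
For $a=o$ this follows from \eqref{eq:p1}, and for $a=k$ it holds because the bracket is nonpositive.

Now turn to agent $l$. There are finitely many arms, so some $h\in S_l$ has $U_{l,h}\ge U_{l,a}$. Read this inequality in the coordinate $d$ that \eqref{eq:p2} supplies for $h$, and use \eqref{eq:p3}:
\[
b_{l,h}\ \ge\ b_{l,a}+\bar z_a^d-\bar z_h^d-2\eta\ \ge\ b_{l,a}-2\varepsilon-6\eta\ \ge\ b_{l,a}-\tfrac94\varepsilon\ \ge\ \tfrac1{10}b_{l,a}.
\]
The last step uses the failure of (iii). Thus $n_{l,h}\le100n_{l,a}\le100\sigma$, which is (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
After its initial pull, agent $i$ pulls $k$ at most $32\ell_T/\Delta^2$ times in case (i). We bound the expected number of rounds in each other case.

\emph{Case (ii).} Let $Z=(\sum_{t\le T}\E\eta_t^2)^{1/2}$. Minkowski's inequality and \eqref{eq:rec}--\eqref{eq:inc} give $Z\le(1-\gamma/2)Z+\sqrt{2NKD}$, so $Z^2\le8NKD/\gamma^2$. By Markov's inequality, the expected count is at most $8\cdot10^4NKD/(\gamma\Delta)^2$.

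\emph{Case (iii).} Apply Hoeffding's inequality for each agent, both arms, each coordinate and each sample size $n\le t$. The probability in round $t$ is at most $4NDt\,e^{-64\ell_t/25}\le4NDt^{-3/2}$. The sum over $t\ge2$ is at most $8ND$.

\emph{Case (iv).} Condition on all reward sequences, which fixes $\sigma$. In each round, agent $l$ still pulls each member of $S_l^t$ with conditional probability at least $1/K$. For each of the $NK$ pairs $(l,h)$, at most $100\sigma$ pulls have $1\le n_{l,h}\le100\sigma$. The expected count is therefore at most $100NK^2\,\E\sigma$.

To bound $\E\sigma$, let $s_m$ be the centered sum of $m$ i.i.d.\ variables in $[0,1]$, and let $x>0$. By Hoeffding's lemma, $\exp(4xs_m-2x^2m)$ is a supermartingale. The maximal inequality gives $\Prob[\exists m\ge n:s_m\ge xm]\le e^{-2nx^2}$, and likewise for $-s_m$. Taking $x=\Delta/5$,
\[
\E\sigma=\sum_{n\ge1}\Prob[\sigma\ge n]\le4ND\sum_{n\ge1}e^{-2n\Delta^2/25}\le50ND/\Delta^2.
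\]

Adding the cases and using $\Delta\le1$, the expected number $m_{i,k}$ of pulls of $k$ by $i$ satisfies $m_{i,k}\le(32\ell_T+H)/\Delta_k^2$. Multiplying by $\Delta_k$ and summing proves the first bound. The second follows from $\Delta_km_{i,k}\le\sqrt{(32\ell_T+H)m_{i,k}}$ and $\sum_k\sqrt{m_{i,k}}\le\sqrt{KT}$.
\end{proof}

\subsection{Regret Bound for Simulated NSW UCB Gossip}\label{app:nsw}

\begin{proof}[Proof of Theorem~\ref{thm:nsw}]
Put $L=\log(NKT)$. We use the following fact twice. If $Y_t\in[0,1]$ is determined by the end of round $t$, then with probability at least $1-e^{-4L}$,
\begin{equation}\label{eq:mart}
\sum_{t\le T}\E_tY_t\le2\sum_{t\le T}Y_t+8L.
\end{equation}
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\E_te^{-Y_t}\le\exp(-\frac12\E_tY_t)$. Hence $\exp\sum_t(\frac12\E_tY_t-Y_t)$ has expectation at most $1$, and Markov's inequality applies.

\medskip\noindent\emph{Step 1: Sampling error.}
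Fix $i,j,k$. Arms are chosen independently of the current rewards and graph. Therefore successive pulls of $k$ by $i$ are scored with $w_j$ independently with probability $p$ (or $1$ if $j=i$), and the scores are i.i.d.\ in $[0,1]$ with mean $w_j^\top\mu_{i,k}$.

By Hoeffding's inequality, the average of the first $m$ scores is within $\sqrt{3L/m}$ of this mean, except with probability $2e^{-6L}$. By Chernoff's inequality, if $pn\ge48L$ then the first $n$ pulls yield at least $pn/2$ scores, except with probability $e^{-pn/8}\le e^{-6L}$. Take a union bound over the $N^2KT\le e^{2L}$ choices of indices in each statement. With probability at least $1-3e^{-4L}$,
\begin{equation}\label{eq:samp}
|\hat\mu_{i,j,k}(t-1)-w_j^\top\mu_{i,k}|\le\sqrt{\frac{48L}{p\,n_{i,k}(t)}}\qquad\text{for all $i,j,k$ and $K<t\le T$}.
\end{equation}
This includes the case $p\,n_{i,k}(t)<48L$, where the right side exceeds $1$.

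\medskip\noindent\emph{Step 2: Total bonus.}
Let $Y_t=\frac1N\sum_in_{i,a_i^t}(t)^{-1/2}$ for $t>K$, and $Y_t=0$ otherwise. The bound $\sum_{n\le m}n^{-1/2}\le2\sqrt m$ and Cauchy--Schwarz over the arms give $\sum_tY_t\le2\sqrt{KT}$. By \eqref{eq:mart}, with probability at least $1-e^{-4L}$,
\begin{equation}\label{eq:bonus}
\sum_{K<t\le T}\sum_i\ip{q_i^t}{b_i(t)}\le CN^2\sqrt{L/p}\,\sum_t\E_tY_t\le CN^2\sqrt{L/p}\,\bigl(4\sqrt{KT}+8L\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: Consensus error.}
Let $\delta_t=\sum_c\norm{e_c(t)}$ and $\delta_t'=\sum_c\norm{W_te_c(t)}$, where $c$ runs over the $NK$ entries $(j,k)$. This time take
\[
Y_t=\frac{\delta_t-\delta_t'}{\max(1,\delta_t)}.
\]
By \eqref{eq:contract} with $\gamma=p$, we have $Y_t\in[0,1]$ and $\E_tY_t\ge\frac p2\min(1,\delta_t)$. By \eqref{eq:rec},
\[
Y_t\le\delta_t-\delta_t'\le\delta_t-\delta_{t+1}+\sum_c\norm{u_c(t)}.
\]
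Since $\delta_1=0$, summing and using \eqref{eq:inc} gives $\sum_tY_t\le N^2K(1+\log T)\le N^2KL$. By \eqref{eq:mart}, with probability at least $1-e^{-4L}$,
\begin{equation}\label{eq:cons}
\sum_{t\le T}\min(1,\delta_t)\le\frac2p\,(2N^2KL+8L)\le\frac{6N^2KL}{p}.
\end{equation}

\medskip\noindent\emph{Step 4: Regret.}
Assume \eqref{eq:samp}--\eqref{eq:cons}, which hold together with probability at least $1-5e^{-4L}$. Fix a round $t>\max(K,\sqrt T)$ with $\delta_t\le1$. We check the hypotheses of Lemma~\ref{lem:avg} for the functions \eqref{eq:fg}.

Since $\log(NKt)\ge L/2$ and $C\ge10$, the right side of \eqref{eq:samp} is at most $b_{i,k}(t)/N$. Averaging over $i$ and using \eqref{eq:rec} gives $|\bar z_{j,k}-\bar\mu_{j,k}|\le\bar b_k/N$. All factors of $f$ and $g$ lie in $[0,1]$, so replacing them one at a time yields
\[
|g(q)-f(q)|\le\sum_{j,k}q_k\,|\bar z_{j,k}-\bar\mu_{j,k}|\le\ip q{\bar b}.
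\]
The factors of $g_i(q)$ may leave $[0,1]$. They differ from those of $g(q)$ by the numbers $r_j=((z_i-\bar z)q)_j$, which satisfy $\sum_j|r_j|\le\delta_t$. Expanding the product,
\begin{equation}\label{eq:lip}
|g_i(q)-g(q)|\le\prod_j(1+|r_j|)-1\le e^{\delta_t}-1\le2\delta_t.
\end{equation}
Lemma~\ref{lem:avg} now bounds the regret of round $t$ by
\[
2\sum_i\ip{q_i^t}{b_i(t)}+8N\min(1,\delta_t).
\]
The same bound holds when $\delta_t>1$, because no round costs more than $N$. Summing over rounds,
\[
R_T\le N(K+\sqrt T)+2CN^2\sqrt{L/p}\,\bigl(4\sqrt{KT}+8L\bigr)+48N\cdot N^2KL/p.
\]

Let $B=N^2\sqrt{KTL/p}=N\sqrt{T\cdot N^2KL/p}$. If $T\le N^2KL/p$, then $R_T\le NT\le B$. Otherwise $N,K\le T$, so $L\le2\log(KT)\le2\sqrt{KT}$, and the three terms above are at most $B$, $40CB$ and $48B$. In both cases $R_T\le45CB$.
\end{proof}

\subsection{Counterexamples to the Unrestricted Statements}\label{app:counter}

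\textbf{The Pareto bound must depend on the network.} Take $N=K=2$, $D=1$ and $p=1/(2T)$. Rewards are deterministic: the two arms pay $1$ and $0$ to agent~1, and $0$ and $\frac12$ to agent~2. Then $\A=\{1\}$ and $\Delta_2=\frac14$. The mixing parameter is $\E\norm{W_t-J}_2=1-p<1$. (Its definition in \cite{wx} carries a stray sum over $t$, which would exceed $1$ for every fixed $p<1$ and large $T$.)

With probability at least $\frac12$ the link never appears, and agent~2 uses its local averages throughout. After initialization it can then pull arm~1 only if $b_{2,1}(t)\ge\frac12$, so it pulls that arm at most $1+32\log T$ times. Hence
\[
\mathrm{Reg}_T\ge(T-1-32\log T)/8.
\]
The bound of \cite[Theorem~1]{wx} is at most $260\log T+6$ on this instance, under either reading of its last sum. It fails at $T=10^5$.

\medskip\noindent
\textbf{The NSW bound fails on every incomplete base graph.} Let $i\ne j$ be nonadjacent in a connected graph $\G$. Take $p=1$, $K=2$, $D=3$ and deterministic rewards. The first coordinate is $1$ for agent $i$ on arm~1, is $\frac12$ for agent $j$ on arm~2, and is $0$ otherwise. The second coordinate is always $1$. The third is $l/N$ for agent $l$, and only serves to make the agents' means distinct. Let $w_j=(1,0,0)$ and $w_l=(0,1,0)$ for $l\ne j$. Then $f(q)=(q_1+q_2/2)/N$, so playing $q$ costs $q_2/(2N)$.

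Agent $i$ never scores a reward with $w_j$. After two rounds all local averages are constant, and $g(q)=\kappa q_2$ for a constant $\kappa>0$. The matrices $W_t$ are deterministic, so $\delta_t$ decays geometrically by \eqref{eq:rec} and \eqref{eq:contract}. Once $t>2$ and $\delta_t\le1$, comparing $q_l^t$ with $(0,1)$ in \eqref{eq:rule} and using \eqref{eq:lip} gives
\[
\kappa\,q_{l,1}^t\le\ip{q_l^t}{b_l(t)}+4\delta_t.
\]
The estimate \eqref{eq:bonus} holds on any graph. So with probability at least $1-(NKT)^{-4}$ we have $\sum_{t,l}q_{l,1}^t=\mathcal{O}(\sqrt{T\log T})$, and therefore $R_T=T/2-\mathcal{O}(\sqrt{T\log T})$, with constants depending only on $\G$ and $C$.

\end{document}
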